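# On the Recovery of Conductivities from Exterior Magnetic Fields with an Application to the Classification of Fuel Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.**

In static magnetic tomography, currents are driven through a conductor and their magnetic field is recorded outside. A general current is not determined by this field. We ask what is determined when the current obeys Ohm's law and no voltage is measured. On every bounded smooth domain in $\mathbb R^3$ with connected boundary, we prove that the fields of all boundary currents determine a *generic* smooth conductivity up to a constant factor, among all Lipschitz conductivities. The same holds almost surely for a class of log-Gaussian conductivities of finite smoothness.

If the domain is not a ball, the fields determine the boundary Taylor series of *every* smooth conductivity up to a common factor. Consequently, uniqueness up to a factor holds within the real-analytic conductivities if and only if the domain is not a ball.

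Finally, we consider a fuel cell stack of homogeneous plates and membranes which conduct only in the stacking direction. For a simply connected Lipschitz cross-section, one magnetic field determines all membrane currents if and only if the cross-section has the *Pompeiu property*. This also identifies the directions in which bounded linear classes of stacks can always be separated stably.

## 1. Introduction

Magnetic fields of injected currents are used to monitor fuel cells [12], in medical imaging under the name magnetic detection impedance tomography [1], [18], and in geophysics as the magnetometric resistivity method [7]. In each case a known current is fed into a body, and one wants to learn where the material conducts well or badly.

Lowery, Potthast, Vahdati and Holderbaum [14] study quality control of fuel cells as a classification problem for such data. They show that halfspaces of currents defined by local averages have images at distance zero under the Biot-Savart operator $W$. Behind this instability lies a more basic question: does the field distinguish a defective conductor from a sound one at all? The operator $W$ has an infinite-dimensional nullspace, found by Hauer, Kühn and Potthast [8], so a positive answer has to use the physics of the current. Layered devices were studied from this point of view by Potthast and Wannert [15].

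For an ohmic conductor the question is the magnetic counterpart of Calderón's problem. When boundary voltages are measured, uniqueness is known for analytic [11], smooth [17] and Lipschitz conductivities [6]. Here the voltage is missing, and this matters: all radial conductivities in a ball produce the same exterior fields, compare [16]. Results for Maxwell's equations such as [2] use both tangential fields at nonzero frequency. The obstacles created by purely magnetic data are discussed, for geomagnetic induction, in [9]. We know of no earlier uniqueness theorem for general three-dimensional conductivities in the static problem.

We prove three results. Multiplying the conductivity by a constant does not change the currents, so uniqueness is always meant up to such a factor. The first two results concern bounded smooth domains with connected boundary and use all boundary currents.

*First*, on every such domain, including the ball, a generic conductivity is determined by its magnetic fields (Theorem 3.1). Generic means residual in $C^\ell$ for any $1\le\ell\le\infty$, or almost every sample of certain Gaussian fields. The competing conductivity is an arbitrary positive Lipschitz function, and nothing is assumed known near the boundary.

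*Second*, the ball is the only shape on which uniqueness fails within the real-analytic conductivities (Theorem 4.1). On any other shape, the difference of the principal curvatures makes visible the variations in depth which the ball hides.

*Third*, for a single measurement on a stack of homogeneous plates, separated by membranes without in-plane current, we compute the nullspace exactly (Theorem 5.1). It is trivial precisely when the cross-section has the Pompeiu property. Thus rectangular stacks are determined and circular ones are not.

We do not decide whether every smooth conductivity on a domain other than a ball is determined among all smooth ones, and we prove no stability rates.

Several tools are borrowed. Oscillating boundary data and Runge approximation were brought to Calderón's problem by Kohn and Vogelius [11]. The principle that invisibility forces regularity is familiar from scattering theory [5], and testing genericity along lines comes from [10]. The step which allows arbitrary competitors is Lemma 3.4. It constructs a boundary current for which the competitor carries almost no current near a given point, while the true conductor does.

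Section 2 collects the basic identities. Generic uniqueness is proved in Section 3, and the ball is characterized in Section 4. Stacks and classification are treated in Section 5.

## 2. Magnetic Fields of Ohmic Currents

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary $\Gamma$ and outer normal $\nu$. For $j\in L^2(\Omega)^3$ put

$$(Wj)(x)=\nabla\times\int_\Omega\Phi(x,y)j(y)\,dy,\qquad \Phi(x,y)=\frac1{4\pi|x-y|}.$$

The field is measured on the boundary of a bounded smooth domain $G\supset\overline\Omega$. Its components are harmonic outside $\overline\Omega$ and decay at infinity. Hence $Wj$ vanishes on $\partial G$ if and only if it vanishes outside $\overline\Omega$. In this case we call $j$ *silent*. The field of the supply wires is known and will be ignored.

The following observation goes back to [8]. Currents are extended by zero outside $\Omega$.

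**LEMMA 2.1** *Let $J\in L^2(\Omega)^3$ satisfy $\nabla\cdot J=0$ in $\Omega$ and $\nu\cdot J=0$ on $\Gamma$. Then $H=WJ$ satisfies*

$$\nabla\cdot H=0,\qquad\nabla\times H=J,\qquad-\Delta H=\nabla\times J\quad\text{in }\mathbb R^3.\tag{2.1}$$

*If $J$ is silent, then $H\in H^1_0(\Omega)^3$.*

*Proof.* The extension of $J$ is divergence free, and hence so is $\Phi*J\in H^2_{loc}(\mathbb R^3)^3$. This gives (2.1) and $H\in H^1_{loc}(\mathbb R^3)^3$. The last statement follows. □

From now until Section 5.1 we assume that $\Gamma$ is of class $C^\infty$. A *conductivity* is a positive Lipschitz function $\sigma$ on $\overline\Omega$. We write $a=\log\sigma$ and $\Sigma_M=\{\sigma:\|a\|_{C^{0,1}}\le M\}$. The subscript $\diamond$ indicates mean value zero. For $g\in C^1_\diamond(\Gamma)$ let

$$\nabla\cdot\sigma\nabla u=0\ \text{ in }\Omega,\qquad\sigma\partial_\nu u=g\ \text{ on }\Gamma,\qquad j^g_\sigma:=\sigma\nabla u.$$

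**DEFINITION 2.2** *Two conductivities are* equivalent *if $Wj^g_{\sigma_1}=Wj^g_{\sigma_2}$ on $\partial G$ for all $g\in C^\infty_\diamond(\Gamma)$. A conductivity is* identifiable *if only its constant multiples are equivalent to it.*

For equivalent conductivities, the equality extends to $g\in C^1_\diamond(\Gamma)$ by continuity. For any pair of conductivities we write $j_i^g=j^g_{\sigma_i}$ and $J^g=j_1^g-j_2^g$, often omitting $g$. Then $J$ is divergence free, $\nu\cdot J=0$, and

$$\nabla\times J=\nabla a_1\times j_1-\nabla a_2\times j_2\quad\text{in }\Omega.\tag{2.2}$$

We use the standard Schauder estimates for the conormal problem, see [13]. For $\sigma\in\Sigma_M$, $0<\alpha<1$, $x\in\overline\Omega$ and small $r$,

$$\sup_{\Omega\cap B_{r/2}(x)}|j|+r^\alpha[j]_{\alpha,\Omega\cap B_{r/2}(x)}\le C\Big(r^{-3/2}\|j\|_{L^2(\Omega\cap B_r(x))}+\sup_{\Gamma\cap B_r(x)}\big(|g|+r|\nabla_\Gamma g|\big)\Big).\tag{2.3}$$

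If also $\|a\|_{C^k}\le M$ with $k\ge1$, then $\|j\|_{C^{k-1,\alpha}(\overline\Omega)}\le C\|g\|_{C^k}$.

**LEMMA 2.3** *Let $\sigma_1,\sigma_2$ be equivalent. If $A\in C^\infty(\overline\Omega)^3$ satisfies $\Delta A=0$ in $\Omega$ and $\nu\times A=0$ on $\Gamma$, then*

$$\int_\Omega A\cdot(\nabla\times J)\,dx=0.\tag{2.4}$$

*Proof.* Using $\nu\times A=0$ and then Lemma 2.1, the integral equals

$$\int_\Omega(\nabla\times A)\cdot(\nabla\times H)\,dx=\int_\Omega\nabla(\nabla\cdot A)\cdot H\,dx=0.\qquad\square$$

We also need the theorem of Caro and Rogers [6]: *on a bounded Lipschitz domain in $\mathbb R^3$, two positive Lipschitz conductivities with the same Dirichlet-to-Neumann map coincide.*

**LEMMA 2.4** *If $J^g=0$ on $\Gamma$ for all $g\in C^\infty_\diamond(\Gamma)$, then $\sigma_1/\sigma_2$ is constant in $\Omega$.*

*Proof.* With $\kappa=\sigma_1/\sigma_2$ we have $du_2=\kappa\,du_1$ on $\Gamma$. For $\psi\in C^\infty(\Gamma)$, Stokes' theorem gives

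$$0=\int_\Gamma du_2\wedge d\psi=\int_\Gamma\kappa\,du_1\wedge d\psi=-\int_\Gamma u_1\,d\kappa\wedge d\psi.$$

The traces of the potentials $u_1$, with arbitrary additive constants, are dense in $L^2(\Gamma)$. Hence $d\kappa\wedge d\psi=0$ for every $\psi$, and $\kappa$ is constant on $\Gamma$. Multiplying $\sigma_2$ by this constant, we may assume $\kappa=1$ on $\Gamma$. Then $u_1-u_2$ is constant on $\Gamma$ for every $g$. So the Dirichlet-to-Neumann maps agree, and [6] applies. □

## 3. Identifiability of Generic Conductivities

**THEOREM 3.1** *Let $\Omega\subset\mathbb R^3$ be a bounded domain with connected $C^\infty$ boundary.*

*(i) For each $\ell\in\{1,2,\dots,\infty\}$, the set of $a\in C^\ell(\overline\Omega)$ for which $e^a$ is identifiable contains a dense $G_\delta$ subset of $C^\ell(\overline\Omega)$.*

*(ii) Let $k\ge1$, and let $a$ be a Gaussian random element of $C^k(\overline\Omega)$ whose Cameron-Martin space contains $H^s(\Omega)$ for some $s\in(k+\frac32,k+\frac52)$. Then $e^a$ is almost surely identifiable.*

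Part (ii) covers the Matérn fields with Cameron-Martin space $H^s$, where $s>\frac52$ and $s-\frac32\notin\mathbb N$.

By Lemma 2.4 it is enough to show that $J^g$ vanishes on $\Gamma$. Suppose that it does not vanish at a point $x_0$. We will change $g$ so that the unknown $a_2$ drops out of (2.2) to high order at $x_0$. Then (2.4) becomes a linear restriction on $a_1$ alone, which generic functions violate.

Fix $x_0\in\Gamma$, an integer $k\ge1$ and $M\ge1$. Choose coordinates with $x_0=0$ in which $\Omega$ is locally given by $x_3>\varphi(x')$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. With $B_r^+=B_r(0)\cap\{z_3>0\}$, put

$$T(z)=(z',z_3+\varphi(z')),\qquad Q_r=T(B_r^+),\qquad\Gamma_r=\{T(y',0):|y'|<r\}.$$

### 3.1. Switching off the current of the competitor

A *profile* is a real function $f\in C_c^\infty(\{|y'|<2\})$ with integral zero. For small $r$ it defines $f_r\in C^\infty_\diamond(\Gamma)$, supported in $\Gamma_{2r}$, by

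$$f_r(T(y',0))=f(y'/r)\,(1+|\nabla\varphi(y')|^2)^{-1/2}.$$

The function $U_f(z)=2\int\Phi(z,(y',0))f(y')\,dy'$ solves the Neumann problem with data $f$ in the upper halfspace.

**LEMMA 3.2** *For $\sigma\in\Sigma_M$ and small $r$ we have $\sup_\Omega|j_\sigma^{f_r}|\le C\|f\|_{C^1}$. Moreover,*

$$j_\sigma^{f_r}(T(rz))\to\nabla U_f(z),\qquad r\to0,$$

*locally uniformly for $z_3\ge0$ and uniformly for $\sigma\in\Sigma_M$.*

*Proof.* The trace embedding $H^1(\Omega)\to L^4(\Gamma)$ and the energy identity give

$$\|j_\sigma^{f_r}\|_{L^2(\Omega)}\le C\|f_r\|_{L^{4/3}(\Gamma)}\le Cr^{3/2}\|f\|_\infty.$$

Now (2.3) yields the first claim.

Take any sequences $r_p\to0$ and $\sigma_p\in\Sigma_M$. By (2.3), a subsequence of the rescaled currents converges locally uniformly, and the rescaled conductivities tend to a constant. The limit current is square integrable on the halfspace, curl free and divergence free, and has normal component $f$. By reflection and Liouville's theorem it equals $\nabla U_f$. □

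In particular, for every profile,

$$J^{f_r}(0)\to0\quad(r\to0),\qquad\text{uniformly for }\sigma_1,\sigma_2\in\Sigma_M.\tag{3.1}$$

**LEMMA 3.3** *There are $r_0>0$ and finitely many profiles $f^1,\dots,f^L$, supported in $\{\frac34<|y'|<1\}$, with the following property. Let $r\le r_0$ and $\sigma\in\Sigma_M$. Suppose that $g\in C^\infty_\diamond(\Gamma)$ vanishes on $\Gamma_r$ and $|j_\sigma^g|\le1$ on $Q_r$. Then for some $l$,*

$$|j_\sigma^{\,g+f^l_r}|\le2^{-k-1}\quad\text{on }Q_{r/2}.$$

*Proof.* Let $\mathcal U$ be the set of fields $\nabla U$, where $U$ is harmonic in $B_1(0)$, even in $z_3$, and $|\nabla U|\le1$. We claim that on $K=\overline{B^+_{1/2}}$ each of them is a uniform limit of fields $\nabla U_f$ with profiles supported in the stated annulus.

Let a vector measure $\mu$ on $K$ annihilate all these $\nabla U_f$. With $y^*=(y',-y_3)$, define

$$V(y)=\int_K\nabla_z\big(\Phi(z,y)+\Phi(z,y^*)\big)\cdot d\mu(z),\qquad|y|>\tfrac12.$$

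This function is harmonic, even in $y_3$, and decays at infinity. It is constant on the annulus in the plane $y_3=0$, and $\partial_3V=0$ there. Uniqueness for the Cauchy problem gives $V=0$. On $K$, each $U$ is a single layer potential of an even density on the sphere $|y|=\frac34$. Thus $\mu$ annihilates $\mathcal U$, and the Hahn-Banach theorem proves the claim.

Since $\mathcal U$ is precompact in $C(K)^3$, there are finitely many such profiles for which every $\nabla U\in\mathcal U$ satisfies $|\nabla U+\nabla U_{f^l}|<2^{-k-2}$ on $K$ for some $l$.

Suppose that no $r_0$ works, and take counterexamples $r_p\to0$, $\sigma_p$, $g_p$. By (2.3), a subsequence of $j^{g_p}_{\sigma_p}(T(r_pz))$ converges uniformly on $K$. After even reflection of its potential, the limit belongs to $\mathcal U$. Choosing the corresponding $f^l$ and applying Lemma 3.2 gives a contradiction. □

**LEMMA 3.4** *Let $g_0\in C^\infty_\diamond(\Gamma)$. There is $C=C(\Omega,x_0,g_0,k,M)$ with the following property. If $\sigma_1,\sigma_2\in\Sigma_M$ and $|J^{g_0}(0)|\ge1/M$, then some $g\in C^k_\diamond(\Gamma)$ satisfies*

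$$\|g\|_{C^k}\le C,\qquad|j_2^g(x)|\le C|x|^{k+1}\ \text{ in }\Omega,\qquad|j_1^g(0)|\ge\frac1{2M}.\tag{3.2}$$

*Proof.* We first remove $g_0$ near the origin. Take $\chi\in C_c^\infty(\{|y'|<2\})$ equal to one on the unit disc, and $\chi_1\in C_c^\infty(\{1<|y'|<2\})$ with integral one. Define the profile

$$h^r(y')=\chi(y')\,g_0(T(ry',0))\,(1+|\nabla\varphi(ry')|^2)^{1/2}-c_r\chi_1(y'),$$

where $c_r$ makes the integral zero. Then $(h^r)_r=g_0$ on $\Gamma_r$, and $h^r$ converges in $C^1$ as $r\to0$. By Lemma 3.2 and (3.1) there is $r_*$, independent of the pair $\sigma_1,\sigma_2$, such that $g^{(0)}=g_0-(h^{r_*})_{r_*}$ vanishes on $\Gamma_{r_*}$ and

$$|J^{g^{(0)}}(0)|\ge\frac3{4M}.$$

Fix $C_1>0$ with $\sup_\Omega|j_\sigma^{g^{(0)}}|\le C_1$ for all $\sigma\in\Sigma_M$. By (3.1), we can choose $\rho\le\min(r_0,r_*)$, again independent of the pair, such that

$$2C_1|J^{f^l_r}(0)|\le\frac1{4M}\qquad\text{for all }l\text{ and }r\le\rho.\tag{3.3}$$

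Put $\rho_p=2^{-p}\rho$. Repeated application of Lemma 3.3 to $\sigma_2$ produces

$$g^{(p+1)}=g^{(p)}+C_12^{-(k+1)p}f^{l_p}_{\rho_p},\qquad p=0,1,\dots,$$

such that $g^{(p)}=0$ on $\Gamma_{\rho_p}$ and $|j_2^{g^{(p)}}|\le C_12^{-(k+1)p}$ on $Q_{\rho_p}$.

Since $\|f^l_r\|_{C^k}\le Cr^{-k}$, the sequence converges in $C^k$ to some $g$ with $\|g\|_{C^k}\le C$. The first bound of Lemma 3.2 controls the terms added after step $p$. Hence $|j_2^g|\le C2^{-(k+1)p}$ on $Q_{\rho_p}$ for every $p$, which gives the second estimate in (3.2). Finally, (3.3) gives $|J^g(0)|\ge1/(2M)$, and $j_2^g(0)=0$. □

### 3.2. A linear restriction on the conductivity

For $\theta\in C_c^\infty(\{|y'|<1\};\mathbb C)$, let $\Theta$ be its bounded harmonic extension to the upper halfspace, and let $e_3=(0,0,1)$. Then

$$\partial_l\Theta(e_3)=\frac3{2\pi}\int\frac{y_l\,\theta(y')}{(1+|y'|^2)^{5/2}}\,dy',\qquad l=1,2.$$

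These two kernels are linearly independent modulo polynomials. We can therefore fix $\theta$ such that

$$\int\theta(y')\,y'^{\gamma}\,dy'=0\quad(|\gamma|\le k),\qquad\partial_1\Theta(e_3)=1,\quad\partial_2\Theta(e_3)=i.\tag{3.4}$$

Fix a small $\varepsilon_0>0$. For $0<\varepsilon\le\varepsilon_0$, let $A_\varepsilon$ be the harmonic vector field in $\Omega$ with boundary values $\theta(y'/\varepsilon)\nu(y)$ on $\Gamma_\varepsilon$ and zero elsewhere. It is admissible in (2.4), and has three further properties.

*First*,

$$|A_\varepsilon(x)|\le C(1+|x|/\varepsilon)^{-k-3}.\tag{3.5}$$

For $|x|\le4\varepsilon$ this is the maximum principle. For larger $|x|$, expand the Poisson kernel $P(x,y)$, multiplied by $\nu(y)$ and the surface element, to order $k$ in $y'$. Then use (3.4) and the bound $|\partial_{y'}^\gamma P(x,y)|\le C|x-y|^{-2-|\gamma|}$. This bound follows from boundary estimates for the Green function, which lies between $0$ and $\Phi$.

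*Second*, for $F\in C^\infty(\overline\Omega)^3$ solve $\Delta V=F$ with $V|_\Gamma=0$. Green's formula and (3.4) give

$$\int_\Omega A_\varepsilon\cdot F\,dx=\int_\Gamma A_\varepsilon\cdot\partial_\nu V\,ds=O(\varepsilon^{k+3}),\tag{3.6}$$

uniformly for $F$ in bounded subsets of $C^\infty(\overline\Omega)^3$.

*Third*, $A_\varepsilon(\varepsilon z)\to-\Theta(z)e_3$ locally uniformly in the open halfspace. Indeed, the rescaled fields are bounded and locally equicontinuous up to the boundary, and a bounded solution of the limiting Dirichlet problem is unique.

For $a\in C^1(\overline\Omega)$ and a real tangent vector $v=(v_1,v_2,0)$ define

$$L_\varepsilon(a,v)=\varepsilon^{-2}\int_\Omega A_\varepsilon\cdot(\nabla a\times v)\,dx.$$

Fix $0<\alpha<1$. Let $Z_N$ be the set of $a\in C^k(\overline\Omega)$ for which some unit tangent vector $v$ satisfies

$$|L_\varepsilon(a,v)|\le N\varepsilon^{k+\alpha}\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

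By compactness of the unit circle, $Z_N$ is closed in $C^k(\overline\Omega)$.

**LEMMA 3.5** *Let $g_0\in C^\infty_\diamond(\Gamma)$. There is $N=N(\Omega,x_0,g_0,k,\alpha,M)$ with the following property. If $\sigma_1,\sigma_2\in\Sigma_M$ are equivalent, $\|a_1\|_{C^k}\le M$ and $|J^{g_0}(0)|\ge1/M$, then $a_1\in Z_N$.*

*Proof.* Take $g$ from Lemma 3.4 and put $v=j_1^g(0)=J^g(0)$. This vector is tangential, and $|v|\ge1/(2M)$. We have $\|j_1^g\|_{C^{k-1,\alpha}}\le C$. Taylor's formula therefore gives

$$\nabla a_1=P_1+O(|x|^{k-1}),\qquad j_1^g-v=P_2+O(|x|^{k-1+\alpha}),\qquad j_1^g-v=O(|x|^\alpha),$$

with polynomials $P_1,P_2$ of degree at most $k-1$ and bounded coefficients. By (3.2), $\nabla a_2\times j_2^g=O(|x|^{k+1})$. Thus (2.2) becomes

$$\nabla\times J^g=\nabla a_1\times v+P_1\times P_2+O(|x|^{k-1+\alpha}).$$

Insert this into (2.4) with $A=A_\varepsilon$. By (3.6), the polynomial contributes $O(\varepsilon^{k+3})$. By (3.5), the remainder contributes $O(\varepsilon^{k+2+\alpha})$. Hence $|L_\varepsilon(a_1,v)|\le C\varepsilon^{k+\alpha}$, and we divide by $|v|$. □

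Let $\phi\in C_c^\infty(B_{1/2}(e_3))$ be radial about $e_3$ with integral one, and put $\phi_\varepsilon(x)=\phi(x/\varepsilon)$.

**LEMMA 3.6** *Let $a\in C^\infty(\overline\Omega)$, $N\in\mathbb N$ and $0<\delta<\alpha$. Then $a+\varepsilon^{k+\delta}\phi_\varepsilon\notin Z_N$ for all sufficiently small $\varepsilon$.*

*Proof.* By (3.6), $L_\varepsilon(a,v)=O(\varepsilon^{k+1})$. Rescaling, integration by parts and the mean value property give

$$L_\varepsilon(\phi_\varepsilon,v)\to-\int\Theta\,e_3\cdot(\nabla\phi\times v)\,dz=e_3\cdot(\nabla\Theta(e_3)\times v)=v_2-iv_1.$$

Both statements are uniform in the unit vector $v$, and the limit has modulus one. For small $\varepsilon$ and every $v$ we obtain

$$|L_\varepsilon(a+\varepsilon^{k+\delta}\phi_\varepsilon,v)|\ge\tfrac12\varepsilon^{k+\delta}>N\varepsilon^{k+\alpha}.\qquad\square$$

### 3.3. Proof of Theorem 3.1

Let $D(x_0,g_0,M)$ be the set of $a$ such that $\sigma_1=e^a\in\Sigma_M$ has an equivalent $\sigma_2\in\Sigma_M$ with $|J^{g_0}(x_0)|\ge1/M$. Let $x_0$ and $g_0$ run through countable dense subsets of $\Gamma$ and $C^\infty_\diamond(\Gamma)$, and let $M\in\mathbb N$. By continuity and Lemma 2.4, every $a$ for which $e^a$ is not identifiable lies in one of these countably many sets.

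(i) We show that each $D=D(x_0,g_0,M)$ is nowhere dense in $C^\ell(\overline\Omega)$. Every nonempty open set contains a set

$$\mathcal O=\{a\in C^\ell(\overline\Omega):\|a-a_0\|_{C^k}<r\}$$

with smooth $a_0$ and finite $k$, $1\le k\le\ell$. Lemma 3.5, with $M$ enlarged if necessary, gives $D\cap\mathcal O\subset Z_N$ for some $N$. Since $\varepsilon^{k+\delta}\phi_\varepsilon\to0$ in $C^k$, Lemma 3.6 shows that the open set $\mathcal O\setminus Z_N$ is nonempty. It does not meet $D$. Baire's theorem now proves (i).

(ii) Choose $s-k-\frac32<\delta<\alpha<1$. By Lemma 3.5 it suffices to show that, for each $x_0$, the Borel set $Z=\bigcup_NZ_N$ has probability zero.

We have $H^s(\Omega)\subset C^k(\overline\Omega)$ and $\varepsilon^{k+\delta}\phi_\varepsilon\to0$ in $H^s$. By Lemma 3.6, each $Z_N\cap H^s$ is closed and nowhere dense in $H^s$. Hence there is $b\in H^s(\Omega)\setminus Z$.

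Let $\mathcal V$ be the real vector space of complex functions on $(0,\varepsilon_0]$, modulo those bounded by a multiple of $\varepsilon^{k+\alpha}$. Each $a$ defines a linear map $L(a):\mathbb R^2\to\mathcal V$, which sends $v$ to the class of $\varepsilon\mapsto L_\varepsilon(a,v)$. We have $a\in Z$ exactly when $L(a)$ is not injective. In particular, $L(b)$ has a linear left inverse $R$. If $a+tb\in Z$, then $-t$ is an eigenvalue of the $2\times2$ matrix $RL(a)$. So every line in the direction $b$ meets $Z$ in at most two points.

Since $b$ belongs to the Cameron-Martin space, the random field can be written as $a'+\xi b$, where $\xi$ is a nondegenerate real Gaussian variable independent of $a'$, see [4]. Conditioning on $a'$ completes the proof. □

## 4. The Ball is the Only Exception for Analytic Conductivities

**THEOREM 4.1** *Let $\Omega\subset\mathbb R^3$ be a bounded domain with connected $C^\infty$ boundary.*

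*(i) Suppose that $\Omega$ is not a ball. If $\sigma_1,\sigma_2\in C^\infty(\overline\Omega)$ are equivalent, then $\sigma_1-\kappa\sigma_2$ vanishes to infinite order on $\Gamma$ for some constant $\kappa>0$. If both are real-analytic in a neighbourhood of $\overline\Omega$, then $\sigma_1=\kappa\sigma_2$.*

*(ii) If $\Omega$ is a ball, all conductivities which are radial about its centre are equivalent.*

Part (ii) is the classical property of spherical conductors [16]. We include its short proof.

### 4.1. Boundary layers

Near $\Gamma$ write $x=y-t\nu(y)$ with $y\in\Gamma$ and $t\ge0$. Put $n=\nabla t$ and $S=\nabla^2t|_\Gamma$. Then $Sn=0$, and on tangent vectors $S$ is the second fundamental form up to sign.

Given $y_0\in\Gamma$ and a unit tangent vector at $y_0$, choose a real function $\psi$ on a neighbourhood $\mathcal N\subset\Gamma$ of $y_0$ such that $\tau=\nabla_\Gamma\psi$ has length one and equals this vector at $y_0$. The signed distance from a suitable curve has this property. Put $\eta=n\times\tau$.

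We say that a family of scalar or vector functions $F=F_\lambda$, $\lambda\to\infty$, belongs to $\mathcal L^p$ if

$$F\sim\zeta(t)\,e^{i\lambda\psi(y)}\sum_{l\ge0}\lambda^{-p-l}F_l(y,\lambda t).$$

Here $\zeta$ is a cutoff equal to one near zero, and each $F_l(y,s)$ is $e^{-s}$ times a polynomial in $s$ with coefficients in $C_c^\infty(\mathcal N)$. The sign $\sim$ means that, for every $r$, all sufficiently long partial sums approximate $F$ to $O(\lambda^{-r})$ in $C^r(\overline\Omega)$.

We write $[F]_p=F_0$. If this vanishes, then $F\in\mathcal L^{p+1}$. Taylor expansion in $t$ shows that a smooth factor acts on $[F]_p$ through its boundary value, and that

$$[t^mF]_{p+m}=s^m[F]_p,\qquad[\nabla F]_{p-1}=(i\tau+n\partial_s)[F]_p,\qquad[\Delta F]_{p-2}=(\partial_s^2-1)[F]_p.\tag{4.1}$$

**LEMMA 4.2** *Let $\sigma$ be smooth and $\nabla\cdot\sigma\nabla w\in\mathcal L^{p-2}$. If $w|_\Gamma$ is the trace of an element of $\mathcal L^p$, then $w\in\mathcal L^p$. If instead $\partial_\nu w$ is the trace of an element of $\mathcal L^{p-1}$, the same holds after subtracting a constant.*

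*Proof.* The operator $\partial_s^2-1$ maps $e^{-s}\mathbb C[s]$ onto itself, with kernel spanned by $e^{-s}$. By (4.1), we can solve the equation order by order, using the multiple of $e^{-s}$ to meet either boundary condition. The difference between $w$ and a long partial sum solves the same boundary value problem, with data which are small to any prescribed order. Elliptic estimates finish the proof. □

### 4.2. Proof of Theorem 4.1

(i) Let $\chi\in C_c^\infty(\mathcal N)$ with $\chi(y_0)=1$. Let $u_1$ solve the equation for $\sigma_1$ with Dirichlet data $\lambda^{-1}\sigma_1^{-1}\chi e^{i\lambda\psi}$, and put $g=\sigma_1\partial_\nu u_1$. Complex data are permitted by linearity. Lemma 4.2 gives $j_1,j_2\in\mathcal L^0$. Since their normal components agree on $\Gamma$,

$$[j_1]_0=[j_2]_0=\chi(i\tau-n)e^{-s}.$$

Thus $J\in\mathcal L^1$. With $b=a_1-a_2$ and $H=WJ$, Lemma 2.1 and (2.2) give

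$$-\Delta H=\nabla\times J=\nabla b\times j_1+\nabla a_2\times J\ \text{ in }\Omega,\qquad H|_\Gamma=0.\tag{4.2}$$

Near $\Gamma$, the normal component $q=n\cdot H$ satisfies

$$\Delta q=-(n\times\nabla b)\cdot j_1-(n\times\nabla a_2)\cdot J+2\sum_{i,l}\partial_in_l\,\partial_iH_l+H\cdot\Delta n.\tag{4.3}$$

On $\Gamma$ we have $q=0$ and $\partial_tq=\nabla\cdot H=0$. So whenever $q\in\mathcal L^{p+2}$, its leading coefficient has zero Cauchy data at $s=0$. Two integrations by parts then give

$$\int_0^\infty e^{-s}[\Delta q]_p\,ds=0.\tag{4.4}$$

*Boundary values.* By (4.2) and Lemma 4.2, $H\in\mathcal L^2$. Equation (4.3) yields $[\Delta q]_0=i\chi e^{-s}\,\eta\cdot\nabla b$, and (4.4) gives $\eta\cdot\nabla b=0$ at $y_0$. The point and the direction are arbitrary, so $b$ is constant on $\Gamma$. After multiplying $\sigma_2$ by a constant we have $b|_\Gamma=0$.

*Higher derivatives.* Suppose that $b=c(y)t^m+O(t^{m+1})$ with $m\ge1$. We show that $c=0$.

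The function $w=u_1-u_2$ has zero Neumann data and satisfies

$$\nabla\cdot\sigma_2\nabla w=\nabla\cdot\big((\sigma_2-\sigma_1)\nabla u_1\big)\in\mathcal L^{m-1}.$$

Hence $J=(\sigma_1-\sigma_2)\nabla u_1+\sigma_2\nabla w\in\mathcal L^m$. From (4.2) we find

$$[\nabla\times J]_{m-1}=i\chi c\,m s^{m-1}e^{-s}\,\eta.$$

Let $h\in e^{-s}\mathbb C[s]$ solve $h''-h=-ms^{m-1}e^{-s}$ with $h(0)=0$. By Lemma 4.2 and $J=\nabla\times H$,

$$[H]_{m+1}=i\chi c\,h\,\eta,\qquad[J]_m=-\chi c\,(h\,n+ih'\tau).$$

The first expression is tangential, so $q\in\mathcal L^{m+2}$. Also $n\times\nabla b=t^m\,n\times\nabla_\Gamma c+O(t^{m+1})$. Inserting all this into (4.3), we obtain at $y_0$

$$[\Delta q]_m=is^me^{-s}\,\eta\cdot\nabla_\Gamma c-ic\,h'\,\eta\cdot\nabla_\Gamma a_2-2c\,h\,S(\tau,\eta).$$

Put $I=\int_0^\infty s^me^{-2s}ds$. Testing the equation for $h$ with $se^{-s}$, and using $h(0)=0$, gives

$$\int_0^\infty e^{-s}h\,ds=\int_0^\infty e^{-s}h'\,ds=\frac m2I.$$

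Therefore (4.4) reads

$$i\,\eta\cdot\Big(\nabla_\Gamma c-\frac m2\,c\,\nabla_\Gamma a_2\Big)-m\,c\,S(\tau,\eta)=0.\tag{4.5}$$

This holds at every point of $\Gamma$ and for every unit tangent vector $\tau$.

The imaginary part shows that $c=C\sigma_2^{m/2}$ on $\Gamma$, with a real constant $C$. If $C\ne0$, the real part gives $S(\tau,n\times\tau)=0$ for all $\tau$, so every point of $\Gamma$ is umbilic. A closed connected surface with this property is a sphere, which we have excluded. Thus $c=0$, and induction on $m$ proves the first assertion. The second follows by analytic continuation.

(ii) Put the centre at the origin, and let $H=WJ$ for two radial conductivities. The field $x\times\sigma\nabla u$, extended by zero, is divergence free when $\sigma$ is radial, because on each sphere it is a constant multiple of a rotated surface gradient. By (2.1),

$$\Delta(x\cdot H)=\nabla\cdot(x\times J)=0\quad\text{in }\mathbb R^3.$$

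Since $H=O(|x|^{-2})$, it follows that $x\cdot H=0$. Outside the ball $H$ is curl free, so with $r=|x|$ we get $\partial_r(rH)=\nabla(x\cdot H)=0$. The decay gives $H=0$ there. □

## 5. Classification of Conductors and Fuel Cell Stacks

Identifiability has an immediate consequence for quality control. Let $\sigma_0$ be an identifiable reference conductor, and fix $M,\rho>0$. The class

$$\{\sigma\in\Sigma_M:\operatorname{osc}_\Omega\log(\sigma/\sigma_0)\ge\rho\}$$

is compact in $C(\overline\Omega)$, and $\sigma\mapsto Wj^g_\sigma|_{\partial G}$ is continuous for each $g$. Each member of the class is distinguished from $\sigma_0$ by some $g$. By compactness, *finitely many* boundary currents separate the whole class from $\sigma_0$ by a positive distance in the data.

In an operating fuel cell only one current pattern is available, and the membranes need not be ohmic. We now treat this situation.

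### 5.1. The nullspace of a stack

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain with connected boundary, and let $\Omega=\omega\times(0,d)$. The stack consists of $m+1$ homogeneous plates $\omega\times I_0,\dots,\omega\times I_m$ of positive thickness, separated by $m\ge1$ membranes, which may have zero thickness.

In each plate the current is the gradient of a harmonic function. The conductivities of the plates need not be known. In membrane $i$ the current is $\beta_i(x')e_3$, where $\beta_i\in L^2(\omega)$ is arbitrary. The total current is divergence free.

Two such currents with the same boundary flux differ by a current $J_\beta$ with zero boundary flux, where

$$\beta=(\beta_1,\dots,\beta_m)\in X:=L^2_\diamond(\omega)^m$$

now denotes the difference of the membrane currents. In plate $i$ we have $J_\beta=\nabla u_i$. The harmonic function $u_i$ has zero lateral Neumann data, and $\partial_3u_i$ equals $\beta_i$ on the lower face and $\beta_{i+1}$ on the upper face, with $\beta_0=\beta_{m+1}=0$. This defines the bounded linear operator

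$$\mathbf B:X\to Y:=L^2(\partial G)^3,\qquad\mathbf B\beta=WJ_\beta|_{\partial G}.$$

Let $\mathcal S(\omega)$ be the closed span in $L^2(\omega)$ of the nonconstant Neumann eigenfunctions of $\omega$ which are constant on $\partial\omega$.

The domain $\omega$ has the *Pompeiu property* if zero is the only continuous function on $\mathbb R^2$ whose integral over every congruent copy of $\omega$ vanishes. For the domains considered here, this holds if and only if $\mathcal S(\omega)=\{0\}$, by [19] and [3]. If it fails, then $\partial\omega$ is real-analytic [20].

**THEOREM 5.1** *For the stack model above,*

$$N(\mathbf B)=\mathcal S(\omega)^m.$$

*In particular, the boundary flux and one exterior magnetic field determine all membrane currents if and only if $\omega$ has the Pompeiu property.*

*Proof.* Write $J=J_\beta$ and $H=WJ$. We first show that

$$J\text{ is silent}\iff\partial_1J_2-\partial_2J_1=0\ \text{ in }\mathbb R^3.\tag{5.1}$$

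Inside $\Omega$ the equation on the right always holds, since the horizontal part of $J$ is a horizontal gradient in each layer. By (2.1), $H_3$ is therefore harmonic in $\Omega$. If $J$ is silent, then $H_3\in H^1_0(\Omega)$, so $H_3=0$ in $\mathbb R^3$. Now (2.1) gives the right side of (5.1).

Conversely, that equation makes $H_3$ harmonic in $\mathbb R^3$, and hence zero. Outside $\overline\Omega$ the field is curl free, so $\partial_3H=\nabla H_3=0$ there. Every exterior point lies on a vertical ray which avoids $\overline\Omega$. The decay of $H$ shows that $J$ is silent.

By Green's formula in the cross-sections, and since $\partial\omega$ is connected, the right side of (5.1) is equivalent to

$$u_i(\cdot,z)\text{ is constant on }\partial\omega\quad\text{for every }i\text{ and every }z\in I_i.\tag{5.2}$$

Let $\lambda^2$, $\lambda>0$, run through the distinct positive Neumann eigenvalues of $\omega$. Denote the eigenspaces by $E_\lambda$ and the orthogonal projections by $P_\lambda$. Up to an additive constant,

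$$u_i(\cdot,z)=\sum_\lambda\big(p_\lambda e^{\lambda z}+q_\lambda e^{-\lambda z}\big),\qquad p_\lambda,q_\lambda\in E_\lambda.\tag{5.3}$$

The expression $\lambda(p_\lambda e^{\lambda z}-q_\lambda e^{-\lambda z})$ equals $P_\lambda\beta_i$ and $P_\lambda\beta_{i+1}$ at the two ends of $I_i$. This is an invertible $2\times2$ system with scalar coefficients.

Solving it shows that the terms of (5.3) are $O(e^{-\lambda\operatorname{dist}(\operatorname{Re}z,\partial I_i)})$ in $H^1(\omega)$. By Weyl's law, the series converges absolutely and locally uniformly in the complex strip $\operatorname{Re}z\in I_i$.

Take its trace in $L^2(\partial\omega)$ modulo constants. This is a holomorphic function of $z$. If (5.2) holds, it vanishes on $I_i$, and thus in the whole strip. On a vertical line it is an absolutely convergent trigonometric series with the distinct frequencies $\pm\lambda$. Taking mean values shows that all its coefficients vanish. Hence (5.2) holds if and only if every $p_\lambda$ and $q_\lambda$, in every plate, is constant on $\partial\omega$.

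By the $2\times2$ systems, this is equivalent to every $P_\lambda\beta_i$ being constant on $\partial\omega$. That is the condition $\beta\in\mathcal S(\omega)^m$. □

Every polygonal cross-section therefore gives uniqueness, for any number of cells. For a disc, $\mathcal S(\omega)$ consists of all radial functions of mean zero, so every radial redistribution of the membrane currents is invisible.

### 5.2. Stable separation of stacks

As in [14], two classes are *stably separable* in $Y$ if their images lie in two halfspaces at positive distance. We describe a stack by the deviation $\beta$ of its membrane currents from a reference state with the same boundary flux. For $v\in X$, $R>0$ and $\rho_1>\rho_2$, consider

$$C_1=\{\beta:\|\beta\|\le R,\ \langle\beta,v\rangle\ge\rho_1\},\qquad C_2=\{\beta:\|\beta\|\le R,\ \langle\beta,v\rangle\le\rho_2\}.$$

**THEOREM 5.2** *The classes $C_1,C_2$ are stably separable in $Y$ for all $R$ and all $\rho_1>\rho_2$ if and only if $v\perp\mathcal S(\omega)^m$. This holds for every $v$ exactly when $\omega$ has the Pompeiu property.*

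*Proof.* If $v\perp\mathcal S(\omega)^m$, then $v\in\overline{\mathbf B^*Y}$ by Theorem 5.1. Choose $\psi\in Y$ with

$$\|\mathbf B^*\psi-v\|\le\frac{\rho_1-\rho_2}{4R}.$$

The functional $\langle\mathbf B\beta,\psi\rangle$ separates the two classes with a gap of at least $(\rho_1-\rho_2)/2$.

Otherwise there is $\beta^0\in N(\mathbf B)$ with $\langle\beta^0,v\rangle=1$. For large $R$, the states $\rho_1\beta^0\in C_1$ and $\rho_2\beta^0\in C_2$ have the same field. □

The zero distance found in [14] concerns unbounded halfspaces of currents. Under a bound on the membrane currents, every threshold test for a local average, with a gap between the thresholds, can be carried out stably on the magnetic field of a rectangular stack. For a circular stack, tests on radial averages fail even with exact data.
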